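# ADAPTIVE LINEAR FILTERING WITH CONVEX CONSTRAINTS: A CENTRAL LIMIT THEOREM FOR ALMOST EVERY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the LMS algorithm projected onto an arbitrary compact convex set. The data are stationary, have a nonsingular correlation matrix, and satisfy standard moment and mixing conditions. We prove that, for Lebesgue-almost every cross-correlation vector, the filter is equivalent in mean square to an explicit linear recursion. This yields a Gaussian limit law and the exact first-order mean-square deviation, for small constant and for suitably vanishing step-sizes. No smoothness or algebraic structure is required of the set. The result also covers the stochastic proximal gradient method for strongly monotone problems with independent data. An example shows that differentiability of the optimal filter with respect to the cross-correlation vector is not sufficient for the conclusion.

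## INTRODUCTION

The classical performance analysis of the LMS algorithm rests on the linearity of its error recursion. Linear equality constraints preserve this structure [10], but inequality constraints destroy it. For dependent data, bounds on the mean-square deviation were obtained in [11] for a hypercube and a hypersphere. Combettes and Bondon [5] extended them to every compact convex set: with step-size $\mu$, the deviation is asymptotically at most $K_0\mu$. They identify neither the constant $K_0$ nor the distribution of the error.

Existing limit laws for the projected algorithm require a description of the set near the solution. Particular boundary geometries were treated in [3, 12]. Smooth nonlinear programs were studied in [8], with a different algorithm. The most general result known to us is that of Davis, Drusvyatskiy, and Jiang [6]. They prove that the averaged iterates are asymptotically normal and optimal when the solution lies on a smooth *active manifold* along which the set is suitably regular. Such a manifold exists for generic linear perturbations of semialgebraic problems, convex or not. A general convex set may have none. For instance, if the boundary of a convex body is $C^1$, an active manifold at a solution with nonzero gradient must be an open piece of that boundary, and the boundary need not be $C^2$ anywhere. Batch estimators can be analyzed on general convex sets through derivatives of the projector [2].

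In this paper, we obtain the limit law of the iterates on *every* compact convex set, for almost every problem (Proposition 4). The exceptional problems are described by a Lebesgue null set that depends only on the constraint. The data may be dependent, under the assumptions of [5], and the constant $K_0$ is found to be the trace of the solution to a Lyapunov equation.

A projector is differentiable almost everywhere, but this fact does not give the result. The normal vectors produced by the algorithm have fluctuations of order one however small the step-size is, so they do not remain in the region where a derivative is informative. Indeed, the conclusion can fail at a point of differentiability (Proposition 6). The main step is a stronger almost-everywhere property of projectors, which linearizes averages over clusters of points (Proposition 2).

## NOTATIONS AND ASSUMPTIONS

The closed unit ball of $\mathbb R^N$ is $\mathbb B$, the Lebesgue measure of a set $D$ is $|D|$, and $\dagger$ denotes the pseudo-inverse. The set $S\subset\mathbb R^N$ is nonempty, compact, and convex. The function $\varphi$ is convex and Lipschitz on $S$, and equals $+\infty$ elsewhere. We write
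$$P=\operatorname{prox}_\varphi=\nabla f,\qquad f=\big(\varphi+\tfrac12\|\cdot\|^2\big)^*. \tag{1}$$
The principal case is $\varphi=0$ on $S$. Then $\operatorname{prox}_{\mu\varphi}$ is the projector onto $S$ for every $\mu>0$.

When $P$ is differentiable at the point $z$ under consideration, we set $J=P'(z)$. This matrix is symmetric and $0\preceq J\preceq I$. Its range is denoted by $L$, and $\Pi$ is the orthogonal projector onto $L$.

## DETERMINISTIC ANALYSIS

**Definition 1.** A *section* is a compact set $D=\{f\le\ell\}$, where $\ell$ is affine and the *height* $\max(\ell-f)$ is positive. For $\sigma\in\,]0,1]$, its *core* is $D^\sigma=\{p: p+\sigma(D-D)\subset D\}$.

Coverings by sections were studied in [4] under a doubling condition. The following auxiliary result adapts the overlap argument for Macbeath regions [9] and needs no such condition.

**Proposition 1.** Let $W$ be measurable and $\delta>0$. The union of the sets $\operatorname{int}D^\sigma$, over all sections such that $|W\cap D^\sigma|>\delta|D|$, has measure at most $C(N,\sigma)|W|/\delta$.

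*Proof.* Let $D=\{f\le\ell\}$ and $D'$ have heights $\tau\ge\tau'$, and suppose that their cores share a point $p$. Let $q$ minimize $g=f-\ell$. Since $p+\sigma(p-q)\in D$, convexity gives $g(p)\le-\sigma\tau/2$.

If $d\in\sigma(D'-D')$, then $p\pm d\in D'$. Second differences are unaffected by affine terms, so $g(p+d)+g(p-d)-2g(p)\le2\tau'$. Hence $g(p+d)-g(p)\le3\tau$, and therefore $g(p+\sigma d/6)\le0$. It follows that
$$D'\subset q+7\sigma^{-2}(D-D).$$
The last set has measure at most $(28\sigma^{-2})^N|D|$ by the Rogers–Shephard inequality [15].

Cover a compact subset of the union by finitely many cores, and select disjoint ones greedily in order of decreasing height. The enlargements of the selected sections cover the compact set, and these sections satisfy $\sum|D|\le|W|/\delta$. □

In the next statement, a bar denotes the arithmetic mean over a finite family.

**Proposition 2.** There is a null set $\mathcal N\subset\mathbb R^N$, depending only on $\varphi$, with the following property. Let $z\notin\mathcal N$ and $\chi(h)=P(z+h)-Pz$. Then $P$ is differentiable at $z$. Moreover, every positive sequence $t\to0$ has a subsequence along which there exist vectors $c_t$ with $\|c_t\|^2\le2t$ and matrices $J_t\to J$ such that the following hold, where
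$$m(h)=1+\langle\chi(h)-c_t,h\rangle/t. \tag{2}$$

(i) Uniformly in $h$ and $h'$,
$$\|\chi(h)\|^2\le2t\,m(h),\qquad \|(I-\Pi)\chi(h)\|\le o(\sqrt t)\,(1+m(h)), \tag{3}$$
$$|\langle h,\chi(h')-c_t\rangle|\le3Nt\,m(h)(1+m(h')). \tag{4}$$

(ii) For every $\varepsilon\in\,]0,1[$ there is a constant $C_\varepsilon$ with the following property. For every $B>0$ and all sufficiently small $t$, every finite family $(h_l)$, with $x_l=\chi(h_l)$ and $m_l=m(h_l)$, satisfies
$$\|\bar x-J_t\bar h\|\le\sqrt t\,\big(\varepsilon(1+\bar m)+C_\varepsilon\|\bar h\|+C_\varepsilon\mathbf 1_B\big). \tag{5}$$
Here $\mathbf 1_B=0$ if $\max_l\|h_l\|\le B$ and $\max_l\|x_l-\bar x\|\le Bt$, and $\mathbf 1_B=1$ otherwise.

*Proof.* We may assume that $S$ has an interior point. Otherwise $P$ factors through the projector onto the affine hull of $S$. We then work in that hull, take the cylinder over its null set, and extend $J_t$ by zero on the orthogonal directions.

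*Step 1: the null set.* The fiber $\Delta(p)=\{q:Pq=Pp\}=Pp+\partial\varphi(Pp)$ is closed and convex. Let $\iota(p)$ be the largest $s\in[0,1]$ such that
$$(\forall q\in\Delta(p)\smallsetminus\{p\})\quad p-s\frac{q-p}{\|q-p\|}\in\Delta(p).$$
By [7], if $g$ is proper and convex, then for almost every $p$ any minimizer $w$ of $g-\langle p,\cdot\rangle$ satisfies $p\in\operatorname{ri}\partial g(w)$. Taking $g=\varphi+\frac12\|\cdot\|^2$ shows that $\iota>0$ almost everywhere. By Rademacher's theorem, $P'$ exists almost everywhere.

Consider the following countably many functions of $p$:

- $P'(p)$ and $\iota(p)$;
- $\operatorname{dist}(q,\Delta(p))$, for $q\in\mathbb Q^N$;
- $\sup_{0<\|h\|\le1/j}\|P(p+h)-Pp-P'(p)h\|/\|h\|$, for $j\ge1$.

They are measurable. In particular, the distances are lower semicontinuous, and $\{\iota<s\}$ is the projection of a $\sigma$-compact set. Lusin's theorem gives closed sets $C_i$, with $|\mathbb R^N\smallsetminus C_i|\le4^{-i}$, on which all these functions are defined and continuous and $\iota>0$. Thus, if $i$ is fixed and $C_i\ni p_t\to p$ as $t\to0$, then
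$$\big(P(p_t+\sqrt t\,e)-Pp_t\big)/\sqrt t\to P'(p)e\quad\text{for every }e, \tag{6}$$
$$\iota(p_t)\to\iota(p)>0,\qquad \operatorname{dist}(\cdot,\Delta(p_t))\to\operatorname{dist}(\cdot,\Delta(p))\ \text{ locally uniformly}. \tag{7}$$

By Proposition 1 and the Borel–Cantelli lemma, almost every $z$ satisfies the following for every rational $\sigma\in\,]0,1]$ and all $i\ge i_0(z,\sigma)$:
$$z\in\operatorname{int}D^\sigma\ \Longrightarrow\ |D^\sigma\smallsetminus C_i|\le2^{-i}|D|. \tag{8}$$
Let $\mathcal N$ consist of the points where this property or the differentiability of $P$ fails, and fix $z\notin\mathcal N$.

*Step 2: normalization and proof of (i).* Let $F(h)=f(z+h)-f(z)-\langle Pz,h\rangle$ and $V=F^*$. Then $V(0)=0$, $V\ge\frac12\|\cdot\|^2$, and $h\in\partial V(\chi(h))$. For $t\le1$, the convex body $K_t=\{V\le t\}$ satisfies $tK_1\subset K_t\subset\sqrt{2t}\,\mathbb B$. John's theorem [15] provides $c_t$ and a symmetric positive definite $A_t$ such that
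$$c_t+A_t\mathbb B\subset K_t\subset c_t+NA_t\mathbb B.$$
The matrices $T_t=tA_t^{-1}$ and $E_t=A_t/\sqrt t$ are therefore bounded, and $T_tE_t=\sqrt t\,I$. Define
$$\Phi_t(u)=\big(F(T_tu)-\langle c_t,T_tu\rangle\big)/t.$$
Then $\Phi_t(0)=0$ and
$$\Phi_t(u)\ge\|u\|-1,\qquad \Phi_t(u)\le3/2\ \text{ if }\|u\|\le1/(2N). \tag{9}$$
The first bound follows by restricting the supremum in $F=V^*$ to $c_t+A_t\mathbb B$. For the second, put $h=T_tu$. Then $|\langle x-c_t,h\rangle|\le t/2$ on $K_t$, in particular at $x=0$. So $\langle x,h\rangle\le t$ on $K_t$, and by convexity $\langle x,h\rangle\le\max\{t,V(x)\}$ everywhere. Hence $F(h)\le t$.

For any $u$, let $h=T_tu$ and $v=\nabla\Phi_t(u)$. Then $\chi(h)=c_t+A_tv$, and convexity and (9) give
$$m(h)=1+\langle v,u\rangle\ge1+\Phi_t(u)\ge\|u\|,\qquad \langle v,a-u\rangle\le5/2\ \text{ if }\|a\|\le1/(2N). \tag{10}$$
Thus $\|v\|\le3N(1+m(h))$, and (4) follows.

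Next, $V(\chi(h))\le V(c_t)+\langle h,\chi(h)-c_t\rangle\le t\,m(h)$, which gives the first part of (3). For fixed $s>0$ and unit vectors $e\in\ker J$, Fenchel's inequality gives
$$s\sqrt t\,\langle e,\chi(h)\rangle\le t\,m(h)+F(s\sqrt t\,e)=t\,m(h)+o(t).$$
Since $s$ is arbitrary, the second part of (3) follows.

*Step 3: passage to the limit.* Choose a subsequence along which $T_t\to T$, $E_t\to E$, and $\Phi_t$ epi-converges to a closed convex function $\Phi$ [14, Theorems 7.6 and 7.17]. Then $TE=0$, and $\liminf\Phi_t(u_t)\ge\Phi(u)$ whenever $u_t\to u$. The convergence is uniform on compact subsets of $\Omega=\operatorname{int}\operatorname{dom}\Phi$. By (9), $\Omega$ contains the open ball of radius $1/(2N)$ about $0$.

Set
$$\beta_t(u)=E_t\nabla\Phi_t(u)=(\chi(T_tu)-c_t)/\sqrt t.$$
The convex function $e\mapsto\Phi_t(u+E_te)$ is bounded below by $-1$, and its gradient $\beta_t(u+E_te)$ is 1-Lipschitz in $e$. Consequently
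$$\|\beta_t(u)\|^2\le2(\Phi_t(u)+1). \tag{11}$$
For $u\in\Omega$ these functions are thus bounded on bounded sets, uniformly in $t$, so $\Omega+\operatorname{ran}E=\Omega$. If $u_t\to u\in\Omega$, the functions $e\mapsto\Phi_t(u_t+E_te)$ converge to $e\mapsto\Phi(u+Ee)$, together with their gradients. Hence $\beta_t$ converges locally uniformly on $\Omega$ to the continuous map $\beta(u)=\nabla_e\Phi(u+Ee)|_{e=0}$.

We shall use the following density property.

**(D)** *For every compact $Q\subset\Omega$ and $\delta>0$, there is an $i$ such that $|\{u\in Q:z+T_tu\notin C_i\}|<\delta$ for all small $t$.*

To prove it, enlarge $Q$ so that $0\in\operatorname{int}Q$. Choose $s>0$ with $Q+s\mathbb B\subset\Omega$, and $M'\ge1$ exceeding $\Phi$ on that set. The section $D_t=z+T_t\{\Phi_t\le M'\}$ lies in $z+(M'+1)T_t\mathbb B$. For a fixed rational $\sigma\le\min\{1,s/(2M'+2)\}$ and small $t$, its core contains $z+T_tQ$. By (8), the measure in (D) is at most $2^{-i}|(M'+1)\mathbb B|$ for all large $i$.

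*Step 4: $\beta$ is affine on $\Omega_0=\Omega\cap\ker T$.* Fix $d\in\Omega_0$ and a small closed ball $U$ about $0$. By (D), there are an index $i$ and points $u_t\in U$ such that both $z+T_tu_t$ and $z+T_t(u_t+d)$ lie in $C_i$. Along a further subsequence, $u_t\to u\in U$ and both points tend to $z+Tu$. By (6),
$$(\forall e)\quad\beta(u+d+Ee)-\beta(u+d)=\beta(u+Ee)-\beta(u).$$
Shrinking $U$ and using the differentiability of $P$ at $z$, we obtain $\beta(d+Ee)-\beta(d)=\beta(Ee)-\beta(0)=Je$. Therefore $\Phi(d+Ee)=\Phi(d)+\langle\beta(d),e\rangle+\frac12\langle Je,e\rangle$, and
$$\langle\beta(d),e\rangle=\lim_{s\to+\infty}s^{-1}\big(\Phi(d+sEe)-\tfrac12s^2\langle Je,e\rangle\big).$$
The right side is convex in $d$. Since this also holds for $-e$, there is a matrix $\Lambda$ such that
$$(\forall d\in\Omega_0)\quad\beta(d)-\beta(0)=\Lambda d. \tag{12}$$
As $\operatorname{ran}E\subset\Omega_0$, we have $\Lambda E=J$. Define $J_t=\Lambda E_t$. Then $J_t\to J$ and $J_tT_t=\sqrt t\,\Lambda$.

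*Step 5: reduction of (ii).* Put $M=36/\varepsilon^2$. Suppose that $Td=0$ and $\Phi(d)\le M$. Applying (11) and (12) along the segment $[0,d[\,\subset\Omega_0$ gives
$$\|\Lambda d\|\le\sqrt{2M+2}+\sqrt2<4\sqrt M.$$
By (9), compactness, and epi-convergence, there is then a $\rho\in\,]0,1]$ such that, for small $t$,
$$\Phi_t(u)\le M\ \text{ and }\ \|T_tu\|\le\rho\quad\Longrightarrow\quad\|\Lambda u\|\le4\sqrt M.$$

Given a family $h_l=T_tu_l$, we have $\Phi_t(\bar u)\le\bar m$ by (10). Apply the implication to $\bar u$ divided by $\max\{1,\bar m/M,\|\bar h\|/\rho\}$. Together with $\|\bar x\|^2\le2t\bar m$, this yields
$$\|\bar x-J_t\bar h\|\le6\sqrt{Mt}\,\max\{1,\bar m/M,\|\bar h\|/\rho\}.$$
This proves (5), with $C_\varepsilon=6\sqrt M/\rho$, unless
$$\bar m\le M,\qquad\|\bar h\|\le\rho,\qquad\mathbf 1_B=0. \tag{13}$$
It remains to show that, after decreasing $\rho$ independently of $B$, (13) implies $\|\bar x-J_t\bar h\|\le\varepsilon\sqrt t$ for small $t$.

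*Step 6: comparison with a single fiber.* Choose $\theta\in\,]0,1/2]$ such that
$$\sqrt{\theta(2M+8)}+\theta\|\Lambda\|(M+1)\le\varepsilon/3. \tag{14}$$
The set $Q=(1-\theta)\{\Phi\le M\}+\frac{\theta}{4N}\mathbb B$ is a compact subset of $\Omega$. By (12) and the continuity of $\beta$, we can take $\rho\le1/(4N)$ so small that
$$u\in Q,\ \ \|Tu\|\le(1+\|T\|)\rho\quad\Longrightarrow\quad\|\beta(u)-\beta(0)-\Lambda u\|\le\varepsilon/3. \tag{15}$$

Suppose that, for some $B$, there are families satisfying (13) and violating the conclusion along a subsequence. By (10), $\|\bar u_t\|\le M$, so we may assume $\bar u_t\to\bar u$. Then $\Phi(\bar u)\le M$ and $\|T\bar u\|\le\rho$. Apply (D) to the ball $(1-\theta)\bar u+\frac{\theta\rho}{2}\mathbb B$. We obtain an index $i$ and vectors $a_t\in\rho\mathbb B$ such that
$$\hat u_t=(1-\theta)\bar u_t+\theta a_t\quad\text{satisfies}\quad p_t=z+T_t\hat u_t\in C_i.$$
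We may assume that $\hat u_t\to\hat u$ and $p_t\to p$. Set $\hat x=\chi(T_t\hat u_t)$. Since $\hat x=O(\sqrt t)$, we have $Pp=Pz$, that is, $\Delta(p)=\Delta(z)$.

The points $z+h_l$ and $z+T_ta_t$ are bounded, and their images under $P$ tend to $Pz$ uniformly in $l$. By compactness, their distances to the convex set $\Delta(z)$ tend to zero uniformly. The same is then true of the points
$$q_l=z+(1-\theta)h_l+\theta T_ta_t,$$
whose mean is $p_t$. By (7), there exist $q_l'\in\Delta(p_t)$ with $\max_l\|q'_l-q_l\|\to0$.

We can arrange that the mean of the $q_l'$ is exactly $p_t$. Suppose that it is $p_t+d_t$ with $d_t\ne0$, and note that $d_t\to0$. With $s=\iota(p)/2$, the point $p_t-sd_t/\|d_t\|$ belongs to $\Delta(p_t)$ for small $t$. Replace each $q'_l$ by its convex combination with this point, giving the latter the weight $\|d_t\|/(s+\|d_t\|)$. This corrects the mean and moves the points by $o(1)$, uniformly.

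Since $P$ is firmly nonexpansive and $Pq'_l=Pz+\hat x$,
$$\|x_l-\hat x\|^2\le\langle x_l-\hat x,z+h_l-q_l\rangle+\langle x_l-\hat x,q_l-q'_l\rangle. \tag{16}$$
The vectors $q_l-q'_l$ have mean zero. In the mean of the last term we may therefore replace $\hat x$ by $\bar x$, and this mean is at most $Bt\cdot o(1)$.

With $v_l=\nabla\Phi_t(u_l)$ and $\hat v=\nabla\Phi_t(\hat u_t)$, the first term on the right of (16) equals $\theta t\langle v_l-\hat v,u_l-a_t\rangle$. By (10),
$$\langle v_l,u_l-a_t\rangle\le2m_l+1,\qquad-\langle\hat v,\bar u_t-a_t\rangle=\frac{\langle\hat v,a_t-\hat u_t\rangle}{1-\theta}\le5.$$
Averaging (16) thus gives
$$\|\bar x-\hat x\|^2\le\theta(2M+8)t+o(t).$$

Finally, $\hat x/\sqrt t\to\beta(\hat u)-\beta(0)$, which is within $\varepsilon/3$ of $\Lambda\hat u$ by (15). Also $J_t\bar h/\sqrt t\to\Lambda\bar u$ and $\|\hat u-\bar u\|\le\theta(M+1)$. By (14), $\limsup\|\bar x-J_t\bar h\|/\sqrt t\le2\varepsilon/3$, a contradiction. □

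## STOCHASTIC ALGORITHM

Starting from a fixed $w_0\in S$, we consider the recursion
$$(\forall k\in\mathbb N)\quad w_{k+1}=\operatorname{prox}_{\mu_k\varphi}\big(w_k-\mu_kG_k(w_k)\big), \tag{17}$$
where the $G_k$ are random maps from $\mathbb R^N$ to itself with mean $G$.

**Assumption 1.** One of the following holds.

(a) *Adaptive filtering.* The process $(X_k,Y_k)_{k\in\mathbb Z}$ is strictly stationary, $\underline X_k=[X_k,\dots,X_{k-N+1}]^\top$, and
$$G_k(w)=\underline X_k\underline X_k^\top w-Y_k\underline X_k.$$
The entries of $\underline X_0\underline X_0^\top$ and $Y_0\underline X_0$ belong to $\mathcal L^p$, and $\mathsf E\underline X_0\underline X_0^\top$ is positive definite. Either $2<p<+\infty$ and the strong mixing coefficients satisfy $\sum\alpha_i^{1-2/p}<+\infty$, or $p=2$ and the maximal correlation coefficients satisfy $\sum\rho_i<+\infty$.

(b) *Independent data.* The $G_k$ are independent and identically distributed. Both $\|G_0(0)\|$ and the Lipschitz constant of $G_0$ belong to $\mathcal L^p$, with $p=2$. The map $G$ is differentiable and strongly monotone.

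Case (a) is the setting of [5]. In both cases, let $\lambda>0$ be the strong monotonicity constant of $G$, and let $w^*$ be the solution to $0\in G(w)+\partial\varphi(w)$. Set
$$z=w^*-G(w^*),\quad R=G'(w^*),\quad\xi_k=G(w^*)-G_k(w^*),\quad\Sigma=\sum_{k\in\mathbb Z}\mathsf E\,\xi_0\xi_k^\top. \tag{18}$$
Note that $Pz=w^*$.

**Assumption 2.** One of the following holds.

(a) *Vanishing step-sizes.* We have $\mu_k\downarrow0$, $\sup_k\mu_k/\mu_{2k}<+\infty$, and $\mu_{k+1}^{-1}-\mu_k^{-1}\to\kappa\in[0,2\lambda[$. Limits are taken as $n\to+\infty$.

(b) *Constant step-sizes.* We have $\mu_k\equiv\mu$ and $\kappa=0$. Limits are taken as $\mu\to0$ and $n\mu^2\to+\infty$.

Write $x_k=w_k-w^*$, $g_k=G(w_k)-G(w^*)$, and $\zeta_k=G(w_k)-G_k(w_k)$. Then (17) reads
$$x_{k+1}=x_k-\mu_k(g_k-\zeta_k+\eta_{k+1}),\qquad\eta_{k+1}\in\partial\varphi(w_{k+1})+G(w^*). \tag{19}$$
For $k\ge1$, monotonicity gives $\langle x_k,\eta_k\rangle\ge0$, and $h_k=x_k+\eta_k$ satisfies $\chi(h_k)=x_k$.

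Let $Z_k$ be a sufficiently large constant multiple of $1+\|G_k(w^*)\|+\operatorname{Lip}G_k$. These variables are identically distributed and lie in $\mathcal L^p$. Since $S$ is bounded and $\varphi$ is Lipschitz on it,
$$\|x_{k+1}-x_k\|\le\mu_kZ_k,\qquad\|\zeta_k\|,\|\eta_{k+1}\|,\|h_{k+1}\|\le Z_k,\qquad\|\zeta_k-\xi_k\|\le Z_k\|x_k\|. \tag{20}$$

In case 1(a), $\zeta_k=\xi_k-\tilde R_kx_k$ with $\tilde R_k=\underline X_k\underline X_k^\top-R$. Put $W_k=(\xi_k,\tilde R_k)$. Davydov's inequality [1], or the definition of $\rho_i$, provides a nonincreasing summable sequence $(\pi_i)$ such that
$$|\mathsf E\langle U,W_k\rangle|\le\pi_i\|U\|_{\mathcal L^p} \tag{21}$$
whenever $U$ depends only on the data before time $k-i$. In particular, the covariances of $(W_k)$ are summable. For deterministic linear maps $M_k$, this gives
$$\mathsf E\Big\|\sum_kM_kW_k\Big\|^2\le C\sum_k\|M_k\|^2. \tag{22}$$
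In case 1(b), (22) holds with $W_k=\xi_k$.

The proofs use the following *windows*. Given $n$ and $\tau>0$, put $t=\mu_n$, and let $n_0$ be the largest index such that $\sum_{n_0\le k<n}\mu_k\ge\tau$. Since $\mu_k/\mu_{k+1}=1+(\kappa+o(1))\mu_k$,
$$\mu_k/t=(1+o(1))\exp\Big(\kappa\sum_{k\le l<n}\mu_l\Big)\quad\text{uniformly for }n_0\le k\le n. \tag{23}$$
Thus $n-n_0$ is of order $1/t$. Any choice of indices $k\in[n_0/2-1,n]$ is itself admissible in Assumption 2, so asymptotic statements proved for $n$ hold uniformly over these indices. Constants $C$ may depend on $\tau$, while constants $C_0$ do not.

The first proposition adds uniform integrability to bounds of the kind found in [5, 11].

**Proposition 3.** Under Assumptions 1 and 2,
$$\mathsf E\|x_n\|^2+|\mathsf E\langle x_n,\zeta_n\rangle|=O(\mu_n),\qquad\mathsf E\|x_{n+1}\|^2\le\mathsf E\|x_n\|^2+O(\mu_n^2), \tag{24}$$
$$\lim_{M\to+\infty}\limsup\ \mathsf E\big(\|x_n\|/\sqrt{\mu_n}-M\big)_+^2=0. \tag{25}$$

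*Proof.* For $a\ge0$, let $\psi(x)$ be $x$ minus its projection onto $a\mathbb B$. Let $Z'_k=Z_k$ if $\max\{\|x_k\|,\|x_{k+1}\|\}>a$, and $Z'_k=0$ otherwise. The map $\psi$ is 1-Lipschitz and is the gradient of $\frac12\|\psi\|^2$. Moreover, $\langle\psi(x_k),g_k\rangle\ge\lambda\|\psi(x_k)\|^2$ and $\langle\psi(x_{k+1}),\eta_{k+1}\rangle\ge0$. Hence
$$\|\psi(x_{k+1})\|^2\le(1-2\lambda\mu_k)\|\psi(x_k)\|^2+2\mu_k\langle\psi(x_k),\zeta_k\rangle+3\mu_k^2Z_k'^2. \tag{26}$$

In case 1(b), the inner product has mean zero. In case 1(a), it equals $\langle\Psi(x_k),W_k\rangle$ with $\Psi(x)=(\psi(x),-\psi(x)x^\top)$. The map $\Psi$ vanishes on $a\mathbb B$, and it is bounded and Lipschitz on $S-w^*$, uniformly in $a$. Write $\Psi(x_k)$ as $\Psi(x_{\lfloor k/2\rfloor})$ plus successive increments, and apply (21) to each term. Since $\pi_{\lceil k/2\rceil}=o(1/k)$,
$$|\mathsf E\langle\psi(x_k),\zeta_k\rangle|\le C_0\mu_k\max_{\lfloor k/2\rfloor\le l<k}\|Z'_l\|_{\mathcal L^p}+o(1/k). \tag{27}$$
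Here $1/k=O(\mu_k)$ for vanishing steps, and also for constant steps once $k\ge1/\mu$.

Take $a=0$. Then $s_k=\mathsf E\|x_k\|^2/\mu_k$ satisfies
$$s_{k+1}\le\big(1-(2\lambda-\kappa-o(1))\mu_k\big)s_k+C_0\mu_k.$$
So $s_n=O(1)$, and (24) follows from (26) and (27).

Now take $a=M\sqrt t$ on a window. Chebyshev's inequality gives $\mathsf P(Z'_l\ne0)\le C/M^2$ for $\lfloor n_0/2\rfloor\le l<n$. Hence $\|Z'_l\|_{\mathcal L^p}\le\delta_\tau(M)$, where $\delta_\tau(M)\to0$ as $M\to+\infty$. Iterating (26) yields
$$\limsup\ \mathsf E\|\psi(x_n)\|^2/t\le C_0e^{-(2\lambda-\kappa)\tau}+C\delta_\tau(M).$$
Let $M\to+\infty$, and then $\tau\to+\infty$. □

We now state the main result. When $P$ is differentiable at $z$, define
$$H=\Pi R\Pi+J^\dagger-\Pi. \tag{28}$$
The positive semidefinite matrix $J^\dagger-\Pi$ measures the curvature of the constraint, and $\langle Hy,y\rangle\ge\lambda\|y\|^2$ on $L$. There is therefore a unique matrix $\Gamma=\Pi\Gamma\Pi$ such that
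$$H\Gamma+\Gamma H^\top-\kappa\Gamma=\Pi\Sigma\Pi. \tag{29}$$

**Proposition 4 (main result).** Take any nonempty compact convex set $S$ and any $\varphi$ as above. Suppose that Assumptions 1 and 2 hold, and that $z=w^*-G(w^*)$ lies outside the null set $\mathcal N$ of Proposition 2. Define
$$y_0=0,\qquad y_{k+1}=(I-\mu_kH)y_k+\mu_k\Pi\xi_k. \tag{30}$$
Then
$$\mathsf E\|w_n-w^*-y_n\|^2=o(\mu_n). \tag{31}$$
Moreover, $(w_n-w^*)/\sqrt{\mu_n}$ converges in distribution to the centered Gaussian law with covariance $\Gamma$, and
$$\mathsf E\|w_n-w^*\|^2=\mu_n\operatorname{tr}\Gamma+o(\mu_n). \tag{32}$$

The condition on $z$ holds for almost every problem. If $G$ is replaced by $G-r$, the corresponding point $z$ satisfies $r=G(Pz)+z-Pz$. The excluded vectors $r$ thus lie in a Lipschitz image of $\mathcal N$, which is a null set. In adaptive filtering, for each $R$, the proposition therefore applies to almost every value of $\mathsf EY_0\underline X_0$, and to all admissible processes having these correlations.

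*Proof. Step 1: the linear recursion.* Let $U_k=\prod_{k\le l<n}(I-\mu_lH)$, acting on $L$. Then $y_n=\sum_{k<n}\mu_kU_{k+1}\Pi\xi_k$. By (22) and $\kappa<2\lambda$, we have $\mathsf E\|y_n\|^2=O(\mu_n)$. The terms with $k<n_0$ sum to $U_{n_0}y_{n_0}$, whose mean square is asymptotically at most $C_0e^{-(2\lambda-\kappa)\tau}t$.

On the window, the weights $\mu_kU_{k+1}/t$ are asymptotically a continuous function of $t(n-k)$, uniformly. By (22), this function can be replaced by a step function at an arbitrarily small cost in mean square. The normalized block sums of $(\xi_k)$ converge to Gaussian laws, together with their second moments, by Ibragimov's central limit theorems [1, Chapters 10 and 11]. After deleting negligible gaps, they are asymptotically independent by mixing.

Using (23) and letting $\tau\to+\infty$, we find that $y_n/\sqrt t$ converges, in law and in second moments, to a centered Gaussian vector with covariance
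$$\int_0^{+\infty}e^{\kappa s}e^{-sH}\Pi\Sigma\Pi e^{-sH^\top}ds=\Gamma.$$
In particular, (25) also holds for $y_n$. It remains to prove (31).

It suffices to argue along a subsequence on which Proposition 2 applies with $t=\mu_n$. Fix a window and write $m_k=m(h_k)\ge0$.

*Step 2: an energy bound.* From (19),
$$\mu_k\langle x_{k+1}-c_t,h_{k+1}\rangle\le\tfrac12\|x_k-c_t\|^2-\tfrac12\|x_{k+1}-c_t\|^2+\mu_k\langle x_{k+1}-c_t,x_{k+1}-g_k+\zeta_k\rangle.$$
The last inner product has mean $O(t)$. This follows from (20), (24), and $\|\mathsf E\zeta_k\|=\|\mathsf E(\zeta_k-\xi_k)\|=O(\sqrt t)$. Summing over the window and using (3), we obtain
$$t\sum_{n_0<k\le n}\mathsf Em_k\le C,\qquad t\sum_{n_0\le k\le n}\mathsf E\|(I-\Pi)x_k\|=o(\sqrt t). \tag{33}$$

Call a sequence $(e_k)$ *negligible* if $t\,\mathsf E\|\sum_{k\in I}e_k\|=o(\sqrt t)$, uniformly over the intervals $I\subset[n_0,n[$.

*Step 3: $(x_{k+1}-J_th_{k+1})$ is negligible.* Fix an integer $b$. For $n_0<k\le n-b$, let $\bar x_k$, $\bar h_k$, and $\bar m_k$ be the means over the indices $k+1,\dots,k+b$. By (19), (20), (22), and (24),
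$$\bar h_k=d_k-\frac{x_{k+b}-x_k}{b\mu_k},\qquad\text{where}\quad\mathsf E\|d_k\|\le Cb^{-1/2}+o(1).$$
Take the inner product with $\bar h_k$, and use (4) and $\mu_k\ge t$:
$$\|\bar h_k\|^2\le\|\bar h_k\|\,\|d_k\|+3N\,\bar m_k(2+m_k+m_{k+b})/b.$$
Hence $\|\bar h_k\|\le\|d_k\|+Cb^{-1/2}(1+\bar m_k+m_k+m_{k+b})$, and (33) gives
$$t\sum_k\mathsf E\|\bar h_k\|\le Cb^{-1/2}+o(1).$$

By (20) and Markov's inequality, the indicator in (5) has mean at most $Cb/B$ for each of these blocks. Proposition 2(ii) now yields
$$\limsup\ \sqrt t\,\sum_k\mathsf E\|\bar x_k-J_t\bar h_k\|\le C\varepsilon+CC_\varepsilon\big(b^{-1/2}+b/B\big),$$
where $C$ is independent of $\varepsilon$, $b$, and $B$. A sum of $x_{k+1}-J_th_{k+1}$ over an interval differs from a sum of these moving averages by boundary terms of mean norm $O(b)$. The claim follows by letting $B\to+\infty$, then $b\to+\infty$, and then $\varepsilon\to0$.

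*Step 4: $(\zeta_k-\xi_k)$ is negligible.* In case 1(b), these are martingale differences with variance $O(t)$, and the claim is immediate.

In case 1(a), split the interval into $O(t^{-1/2})$ blocks of length at most $b=\lceil t^{-1/2}\rceil$. On a block starting at $k$,
$$\sum_l\tilde R_lx_l=\Big(\sum_l\tilde R_l\Big)x_k+\sum_l\Big(\sum_{i>l}\tilde R_i\Big)(x_{l+1}-x_l).$$
By (22) and the Cauchy–Schwarz inequality, this has mean norm at most $C(\sqrt{bt}+b^{3/2}t)=O(t^{1/4})$. The total over all blocks, multiplied by $t$, is $O(t^{3/4})$.

*Step 5: the component in $L$.* Let $\Pi_t=J^\dagger J_t$. Its range lies in $L$, and $\Pi_t\to\Pi$. By (19), the vectors $s_k=\Pi_tx_k$ satisfy
$$s_{k+1}=(I-\mu_kH)s_k+\mu_k\Pi\xi_k+\mu_ke_k,$$
where
$$e_k=\big[Hs_k-\Pi_tg_k-(J^\dagger-\Pi_t)x_{k+1}\big]+(\Pi_t-\Pi)\xi_k+\Pi_t(\zeta_k-\xi_k)+J^\dagger(x_{k+1}-J_th_{k+1}).$$
Since $G$ is Lipschitz and differentiable at $w^*$, (24) gives $\mathsf E\|g_k-Rx_k\|=o(\sqrt t)$. The bracket thus equals $-\Pi R(I-\Pi)x_k$ up to a term of mean norm $o(\sqrt t)$, and it is negligible by (33). The other three terms are negligible by (22), Step 4, and Step 3.

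We have
$$s_n-y_n=U_{n_0}(s_{n_0}-y_{n_0})+\sum_{n_0\le k<n}\mu_kU_{k+1}e_k.$$
The deterministic weights $\mu_kU_{k+1}$ have supremum norm and total variation $O(t)$. Summation by parts gives
$$\limsup\ \mathsf E\|\Pi x_n-y_n\|/\sqrt t\le C_0e^{-(\lambda-\kappa/2)\tau}.$$
Letting $\tau\to+\infty$, and using (25) for both $x_n$ and $y_n$, we obtain
$$\mathsf E\|\Pi x_n-y_n\|^2=o(\mu_n). \tag{34}$$
Every admissible sequence has a subsequence to which this argument applies, so (34) holds without extraction.

*Step 6: the component orthogonal to $L$.* Take $\tau\le1$. By (33) and (25), the average of $\mathsf E\|(I-\Pi)x_k\|^2$ over the window is $o(t)$. For $k$ in the window, (24) gives $\mathsf E\|x_n\|^2\le\mathsf E\|x_k\|^2+C_0\tau t$. Averaging over $k$, and using (23) and (34), we get
$$\limsup\ \mathsf E\|x_n\|^2/t\le e^{\kappa\tau}\operatorname{tr}\Gamma+C_0\tau.$$
Let $\tau\to0$. Since $\mathsf E\|\Pi x_n\|^2/t\to\operatorname{tr}\Gamma$, it follows that $\mathsf E\|(I-\Pi)x_n\|^2=o(t)$. Together with (34), this proves (31). □

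The matrix $H^\dagger$ is the sensitivity of the optimal filter. Indeed, let $w^*+x$ solve the problem in which $G$ is replaced by $G-\delta$. Then $\|x\|\le\|\delta\|/\lambda$ and $x=J(x-Rx+\delta)+o(\|\delta\|)$, so that
$$x=H^\dagger\delta+o(\|\delta\|).$$
Let $\bar\xi_n=n^{-1}\sum_{k<n}\xi_k$. In case 1(a), the batch constrained least-squares filter corresponds to $\delta=\bar\xi_n+o_{\mathsf P}(n^{-1/2})$, so its error is $H^\dagger\bar\xi_n+o_{\mathsf P}(n^{-1/2})$. Averaging the iterates, as in [13], comes arbitrarily close to this benchmark.

**Proposition 5.** Suppose that Assumption 1 holds, that $z\notin\mathcal N$, and that $\mu_k=\gamma/(k+1)$ with $2\gamma\lambda>1$. Then $\bar w_n=n^{-1}\sum_{k<n}w_k$ satisfies
$$\limsup_{n\to+\infty}\ n\,\mathsf E\|\bar w_n-w^*-H^\dagger\bar\xi_n\|^2\le\frac{9\operatorname{tr}\Sigma}{\lambda^2(2\gamma\lambda-1)}. \tag{35}$$

*Proof.* Let $\bar y_n=n^{-1}\sum_{k<n}y_k$. By (31), $\|\bar w_n-w^*-\bar y_n\|_{\mathcal L^2}=o(n^{-1/2})$. Multiplying (30) by $k+1$ and summing gives
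$$H\bar y_n=\Pi\bar\xi_n-(y_n-\bar y_n)/\gamma.$$
Since $n\,\mathsf E\|y_n\|^2\to\gamma\operatorname{tr}\Gamma$, Minkowski's inequality gives $\limsup n\,\mathsf E\|y_n-\bar y_n\|^2\le9\gamma\operatorname{tr}\Gamma$. Finally, $\|H^\dagger\|\le1/\lambda$, and taking the trace in (29) gives $\operatorname{tr}\Gamma\le\operatorname{tr}\Sigma/(2\lambda-1/\gamma)$. □

This is weaker than the exact optimality proved in [6] in the presence of an active manifold, but it applies to every compact convex set.

## THE CASE OF MULTIPLE CONVEX CONSTRAINTS

Proposition 4 applies to any nonempty bounded intersection of closed convex sets, finite or infinite, with no constraint qualification. The projection must be computed exactly; the truncated inner iterations proposed in [5] are not covered. For finitely many smooth constraints with independent active gradients and strict complementarity, $L$ is the tangent space of the active constraints and $H$ is the Hessian of the Lagrangian restricted to $L$, in agreement with [6].

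One might expect $\mathcal N$ to consist only of the points where the projector is not differentiable. Three simple constraints suffice to show that it must in general be larger.

**Proposition 6.** Let $N=6$, let the $X_k$ be independent symmetric signs, and let $Y_k=-X_{k-5}$. Let $\varphi$ be the indicator function of
$$S=\{(u,v,s)\in\mathbb R\times\mathbb R^4\times\mathbb R:\ \|v\|\le s,\ \ u^2/2\le s,\ \ s\le1/50\}. \tag{36}$$
Then Assumption 1(a) holds and $P$ is differentiable at $z$. Nevertheless, for constant step-sizes, $(w_n-w^*)/\sqrt\mu$ does not converge to the Gaussian law with covariance $\Gamma$.

*Proof.* The data are bounded and finitely dependent. With $(e_i)$ the canonical basis, $R=I$, $w^*=0$, and $z=-e_6$.

The point $w=(u,v,s)=P(z+h)$ minimizes $\frac12\|w\|^2+s-\langle h,w\rangle$ over $S$. The minimum is nonpositive and $\|w\|\le\|h\|$, so $\|v\|\le s\le\|h\|^2$. Comparison with the point $(h_1/2,0,h_1^2/8)$, which is feasible for small $h$, gives $(u-h_1/2)^2=O(\|h\|^3)$. Thus $J=\frac12e_1e_1^\top$ and $H=2e_1e_1^\top$. The first coordinates $-X_kX_{k-5}$ of the $\xi_k$ are orthonormal, so $\Gamma=\frac14e_1e_1^\top$.

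On $S$ we have $|w^\top\underline X_k|\le1/2$. The error $\epsilon_k=Y_k-w_k^\top\underline X_k$ therefore satisfies $1/2\le|\epsilon_k|\le3/2$. Let $(u',v',s')=w_k+\mu\epsilon_k\underline X_k$. Then
$$\|v'\|+s'\ge(2\mu|\epsilon_k|-s_k)+(s_k-\mu|\epsilon_k|)\ge\mu/2.$$
For small $\mu$, the projection of $(v',s')$ onto $\{\|v\|\le s\le1/50\}$ thus has last coordinate at least $\mu/4$. Consequently,
$$u'^2\le\mu/2\quad\Longrightarrow\quad u_{k+1}=u'. \tag{37}$$
Moreover, $u'=(1-\mu)u_k+\mu\sigma_kX_k$, where $\sigma_k$ depends only on $(X_l)_{l<k}$ and $\sigma_k^2=1+O(\|w_k\|)$.

Let $U_k=u_k/\sqrt\mu$. Take a nonzero smooth even function $\vartheta$, supported in $[-1/2,1/2]$ and nonincreasing on $[0,+\infty[$. Both $u'$ and $u_{k+1}$ are within $O(\mu)$ of $u_k$. Hence (37) implies $\vartheta(U_{k+1})=\vartheta(u'/\sqrt\mu)$ for small $\mu$, and Taylor's formula gives
$$\mathsf E\vartheta(U_{k+1})-\mathsf E\vartheta(U_k)=\mu\,\mathsf E\big[\tfrac12\vartheta''(U_k)-U_k\vartheta'(U_k)\big]+O\big(\mu^{3/2}+\mu\,\mathsf E\|w_k\|\big).$$

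Suppose that $U_n$ converges in law to a centered Gaussian variable $U$ of variance $1/4$. Divide the last identity by $\mu$, average over $n\le k<2n$, and use (24). This gives $\mathsf E[\frac12\vartheta''(U)-U\vartheta'(U)]=0$. By Gaussian integration by parts, the same expectation equals $\mathsf E\,U\vartheta'(U)$, which is strictly negative. □

In this example, the noise in four of the taps keeps the filter away from the curved constraint while the first tap is small. The derivative of the projector does not detect this effect. Propositions 2 and 4 show that it can alter the limit law only for a null set of problems.
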